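# Extremal shapes for two Blaschke–Santaló diagrams involving the diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the upper boundary of the Blaschke–Santaló diagram of the diameter $d$, the first Dirichlet eigenvalue $\lambda_1$ and the area $A$ of planar convex sets. Ftouhi proved that it is a continuous graph and explored it numerically. We show that it is strictly increasing and describe the extremal sets at both of its ends. For large diameters, the symmetric slice of a disk is the unique maximizer of $\lambda_1$. Near the disk, every maximizer has constant width, which excludes the smoothed nonagons suggested by the simulations, and we compute the tangent. As a complement, we give a short proof of a formula for the lower boundary of the $(P,A,d)$ diagram between the equilateral and Reuleaux triangles.

## 1. Introduction

Let $\mathcal K$ be the class of compact convex planar sets with nonempty interior. The inequalities between three homogeneous functionals on $\mathcal K$ are encoded in their Blaschke–Santaló diagram, obtained by fixing one functional and plotting the other two. With $P$ the perimeter and the numbering of [7], we consider
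$$\mathcal D_1=\{(P(K),A(K))\mid K\in\mathcal K,\ d(K)=1\},\qquad \mathcal D_3=\{(d(K),\lambda_1(K))\mid K\in\mathcal K,\ A(K)=1\}.$$

Ftouhi [7, Theorems 2 and 3] proved that each of these diagrams is the region between two continuous graphs. Three of the four graphs are shown there to be strictly increasing. The exception is
$$g(d_0)=\max\{\lambda_1(K)\mid K\in\mathcal K,\ A(K)=1,\ d(K)=d_0\},\qquad d_0\ge 2/\sqrt\pi. \tag{1}$$

A *symmetric slice* is the intersection of a disk with a strip symmetric about its center. The simulations of [7] suggest that (1) is solved by symmetric slices when $d_0$ exceeds a threshold close to $1.38$, and by smoothed nonagons below it. Delyon, Henrot and Privat [3] had proved the optimality of these two families in the corresponding problem for the inradius. To our knowledge, no solution of (1) had been identified for any $d_0>2/\sqrt\pi$.

Our main result is the following, where $j$ is the first positive zero of the Bessel function $J_0$.

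**Theorem 1.**

1. *The function $g$ is strictly increasing.*
2. *There exists $d_2$ such that, for $d_0\ge d_2$, the symmetric slice is the only solution of (1) up to rigid motions. In particular,*
$$g(d_0)=\pi^2d_0^2+\frac{2\pi^2}{3d_0^2}+O(d_0^{-6})\quad\text{as } d_0\to+\infty.$$
3. *There exists $d_1>2/\sqrt\pi$ such that, for $d_0\le d_1$, every solution of (1) has constant width. Moreover, $g$ has the right derivative*
$$g'\!\left(\tfrac2{\sqrt\pi}\right)=\pi^{3/2}j^2\,\frac{j^2-4}{8-j^2}\approx25.90 .$$

The boundary of $\mathcal D_1$ is described explicitly in [7], from classical results, except for
$$\phi(p)=\min\{A(K)\mid K\in\mathcal K,\ d(K)=1,\ P(K)=p\}$$
in the range $3<p<\pi$. For $\alpha\in(0,\pi/6]$, write $\pi/6=n\alpha+\beta$ with $n\in\mathbb N$ and $0\le\beta<\alpha$, and set
$$s=2n\sin\alpha+2\sin\beta,\qquad G(s)=\tfrac12(n\sin2\alpha+\sin2\beta). \tag{2}$$
Together with $G(\pi/3)=\pi/6$, this defines a continuous function on $[1,\pi/3]$.

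**Theorem 2.** *For every $p\in[3,\pi]$,*
$$\phi(p)=\min\{G(s_1)+G(s_2)+G(s_3)\mid s_i\in[1,\pi/3],\ s_1+s_2+s_3=p\}-\tfrac{\sqrt3}2 .$$
*In particular, $\phi(p)=\frac{2+\sqrt3}{12}p^2-\frac{3+\sqrt3}2$ for $3\le p\le12\sin\frac\pi{12}$.*

Some comments are in order.

- The first assertion of Theorem 1 answers a question of [7]. It is a short consequence of a theorem of Faifman and Polterovich [4]. The analogue for the Cheeger constant is due to Fattah [5].
- The other two assertions are the main contribution. The second confirms the prediction of [7] for large diameters. The third corrects it near the disk: smoothed nonagons have straight sides, whereas sets of constant width are strictly convex. The thresholds $d_1,d_2$ come from compactness and are not explicit.
- For the triplet $(P,\lambda_1,A)$, the tangent at the disk was found by Nitsch [13] and Prunier [15]. As in [15], we use expansions in the style of Fuglede [8]. The one-dimensional reduction for thin convex sets is in the spirit of Grieser and Jerison [9].
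- Theorem 2 gives $\phi(3.07)\approx0.5652$, against the numerical value $0.5687$ in [7]. The extremal sets are inscribed in a Reuleaux triangle, a prediction that, as far as we know, goes back to Sholander [17]. The problem is presented as open in [7], but a 1954 note of Hemmi [10] is devoted to it. We could consult only the opening of that note, which may contain Theorem 2 in part or in full. We therefore claim no priority for Theorem 2.

**Outline of the paper:** Section 2.1 collects the tools. Theorem 1 is proved in Section 2.2 and Theorem 2 in Section 2.3. Section 3 lists what remains open. The appendix proves an expansion of $\lambda_1$ for Lipschitz perturbations of the disk.

## 2. Proof of Theorems 1 and 2

We use the following notations.

- $B$ is the unit disk, $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp=e'$. Sets converge in the Hausdorff sense.
- $h_K$ is the support function, $w_K(\theta)=h_K(\theta)+h_K(\theta+\pi)$ is the width, and $\nu$ is the outer normal.
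- $u_K$ is the positive, $L^2$-normalized first eigenfunction, extended by zero, and $q_K=|\nabla u_K|^2$ on $\partial K$. We have $q_B=q_0:=j^2/\pi$.
- $S_K=h_K''+h_K$ and $M_K$ are the images of the measures $ds$ and $q_K\,ds$ under the normal angle.

### 2.1. Some known results and preliminary estimates

**Proposition 3.** *Let $K,K'\in\mathcal K$.*

1. *([1]) The function $u_K$ is log-concave, and $t\mapsto\lambda_1((1-t)K+tK')$ is convex on $[0,1]$.*
2. *([12, Section 7]) The right derivative of $\lambda_1(K+tK')$ at $t=0$ is $-\int h_{K'}\,dM_K$.*
3. *([16, Section 7.5]) For continuous $\varphi$, the sets $K_t=\{z\mid z\cdot e\le h_K+t\varphi\}$ converge to $K$ as $t\to0$, and $A(K_t)=A(K)+t\int\varphi\,dS_K+o(t)$.*
4. *([4, Theorem 1.1]) If $T\ne I$ is positive definite and $\det T=1$, then $t\mapsto\lambda_1(T^tK)$ is strictly log-convex.*

Let $\lambda=\lambda_1(K)$ and let $V=(V_1,V_2)$ be a Lipschitz field on $K$ with $\|DV\|_\infty\le1/4$. Set $J=1+\operatorname{div}V+\det DV$ and, for $U\in H^1_0(K)$,
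$$U^V=(\partial_yV_2\,U_x-\partial_xV_2\,U_y,\ \partial_xV_1\,U_y-\partial_yV_1\,U_x).$$
A change of variables gives
$$\lambda_1((I+V)K)-\lambda=\min_{U\neq0}\frac{\mathcal N(U)}{\int_KU^2J},\qquad \mathcal N(U)=\int_K\Big(\frac{|\nabla U+U^V|^2}J-\lambda U^2J\Big). \tag{3}$$
Expanding $1/J$, we find $\mathcal N=Q+Q_V+\mathcal R_V$, where $Q(U)=\int_K(|\nabla U|^2-\lambda U^2)$,
$$Q_V(U)=\int_K\Big((\partial_yV_2-\partial_xV_1)(U_x^2-U_y^2)-2(\partial_yV_1+\partial_xV_2)U_xU_y-\lambda U^2\operatorname{div}V\Big), \tag{4}$$
$$|\mathcal R_V(U)|\le C\int_K\Big(|U^V|^2+\big((\operatorname{div}V)^2+|\det DV|\big)(|\nabla U|^2+\lambda U^2)\Big). \tag{5}$$
Hadamard's formula for convex sets [11, Section 5.7] states that, for every Lipschitz $V$,
$$\frac d{dt}\Big|_{t=0}\lambda_1((I+tV)K)=Q_V(u_K)=-\int_{\partial K}q_K\,V\cdot\nu\,ds. \tag{6}$$

**Lemma 4.**

1. *If $\lambda_1(K)\le10$, then $u_K(z)^2+|\nabla u_K(z)|^2\le C\int_{z+4B}u_K^2$ inside $K$, with $C$ absolute.*
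2. *If $K\to B$, then $\operatorname{ess\,sup}q_K\le q_0+o(1)$ and $\int_{\partial K}|q_K-q_0|\,ds\to0$.*

*Proof.* Write $u=u_K$. At a boundary point, take coordinates $(s,t)$ along a supporting line and its inner normal, and let $\Pi=\{s^2+t^2<\delta^2,\ t>0\}$. Suppose that $u\le\alpha t+\beta$ and $\lambda_1u\le\Gamma$ in $\Pi$, with $\alpha,\beta\ge0$. The maximum principle in $K\cap\Pi$ gives
$$u\le\alpha t+\tfrac\Gamma2t(\delta-t)+\beta\delta^{-2}(s^2-t^2+2\delta t),$$
and therefore
$$u(0,t)\le(\alpha+\Gamma\delta+2\beta/\delta)\,t. \tag{7}$$

1. Since $-\Delta u\le10u$ in $\mathbb R^2$, we have $\beta:=\sup_{z+3B}u\le C\|u\|_{L^2(z+4B)}$. With $\alpha=0$ and $\delta=1$, (7) gives $u\le C\beta\operatorname{dist}(\cdot,\partial K)$ in $z+\frac12B$. The interior gradient estimate concludes.

2. The eigenfunctions converge to $u_B$ in $L^2$, hence uniformly by the first assertion. For fixed small $\delta$, we may thus take $\alpha=\sqrt{q_0}+C\delta$, $\Gamma=C$ and $\beta=o(1)$, uniformly along $\partial K$. Letting $\delta\to0$ afterwards proves the upper bound. The $L^1$ convergence follows because $z\cdot\nu\to1$ uniformly and $\int q_K\,z\cdot\nu\,ds=2\lambda_1(K)\to2\pi q_0$. ∎

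### 2.2. The diagram $\mathcal D_3$

#### 2.2.1. Monotonicity and a perturbation lemma

Let $K$ solve (1) and let $T=\operatorname{diag}(2,1/2)$. By Proposition 3(4), $\lambda_1(T^tK)>\lambda_1(K)$ for all $t>0$ or for all $t<0$. Along either half-line the area stays equal to $1$, and the diameter takes every value larger than $d_0$. This proves the first assertion of Theorem 1.

Consequently, for $a\in(0,\pi]$,
$$\gamma(a):=\max\{\lambda_1(K)\mid K\in\mathcal K,\ A(K)=a,\ d(K)\le2\}=\frac{g(2/\sqrt a)}a,$$
and the optimal sets have diameter $2$. The function $\gamma$ is continuous and decreasing, hence differentiable almost everywhere.

We call *maximizer* any set similar to an optimal set for some $\gamma(a)$. It is *regular* if $a<\pi$ and $\gamma'(a)$ exists. Every maximizer $K$ satisfies
$$d(K')\le d(K),\ \ A(K')\ge A(K)\ \Longrightarrow\ \lambda_1(K')\le\lambda_1(K). \tag{8}$$

**Lemma 5** (Perturbation lemma). *Let $K$ be a regular maximizer and $Z=\{\theta\mid w_K(\theta)=d(K)\}$. There is $\mu\ge0$, equal to $-\gamma'(A(K))$ when $d(K)=2$, with the following properties.*

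1. *The measure $\sigma=\mu S_K-M_K$ is concentrated on $Z$ and invariant under $\theta\mapsto\theta+\pi$.*
2. *If the upper boundary of $K$ is the graph of $b$, and $\ell$ is the affine interpolant of $b$ at $x_1<x_2$, then*
$$\int_{x_1}^{x_2}(b-\ell)\big(q_K(x,b(x))-\mu\big)\,dx\le0.$$

*Proof.* By scaling, assume $d(K)=2$. If $d(K_t)\le2$ and $A(K_t)=A(K)+O(t)$, the inequality $\lambda_1(K_t)\le\gamma(A(K_t))$ gives
$$\lambda_1(K_t)+\mu A(K_t)\le\lambda_1(K)+\mu A(K)+o(t). \tag{9}$$

1. Let $\varphi$ be smooth with $\varphi(\theta)+\varphi(\theta+\pi)<0$ on $Z$, and take $K_t$ as in Proposition 3(3). Then $d(K_t)\le2$ for small $t>0$. Write $\varphi=h_{K'}-c$ with $c>0$ large, so that $K_t+tcB\subset K+tK'$. For $t<s$, convexity yields
$$\lambda_1(K+tK')\le\lambda_1(K_t+tcB)\le\lambda_1(K_t)+\frac ts\big(\lambda_1(K_t+scB)-\lambda_1(K_t)\big).$$
Let $t\to0$ and then $s\to0$. By Proposition 3(2),
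$$\liminf_{t\to0^+}\frac{\lambda_1(K_t)-\lambda_1(K)}t\ge-\int\varphi\,dM_K .$$
Thus $\int\varphi\,d\sigma\le0$ by (9). By uniform approximation, this holds for every continuous $\varphi$ with $\varphi(\theta)+\varphi(\theta+\pi)\le0$ on $Z$. We apply it to $\pm\varphi$, first when $\varphi$ vanishes on $Z$ and then when $\varphi(\cdot+\pi)=-\varphi$.

2. Take $V=(0,-(y-\ell(x))_+)$. Then $(I+tV)K=K\cap\{y\le(1-t)b+t\ell\}$ is a convex subset of $K$, and (6) and (9) give the result. ∎

#### 2.2.2. The eigenfunction of a thin maximizer

Let $\Sigma_R=\{x^2+y^2\le R^2,\ |y|\le1\}$. We have $A(\Sigma_R)=4R+O(1/R)$ and $\lambda_1(\Sigma_R)\ge\pi^2/4$, so the next lemma applies in particular to $\Sigma_R$.

**Lemma 6.** *Along a sequence $R\to\infty$, let $K=\{|x|\le R,\ b_-(x)\le y\le b_+(x)\}\in\mathcal K$ have $[-R,R]\times\{0\}$ as a diameter. Assume that $A(K)=A(\Sigma_R)$ and $\lambda:=\lambda_1(K)\ge\pi^2/4$, and write $u=u_K$. Then $|b_\pm|\le4$ and*
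$$\lambda=\frac{\pi^2}4+O(R^{-2}),\qquad\int_Ku_x^2=O(R^{-2}),\qquad u^2+|\nabla u|^2\le C\,\frac{R-|x|+1}{R^2}. \tag{10}$$
*Along a subsequence, both functions $X\mapsto R\,q_K(RX,b_\pm(RX))$ converge weakly-$\ast$ in $L^\infty(-1,1)$ to a continuous log-concave function $\omega$, with $\omega(\pm1)=0$ and $\int\omega=\pi^2/4$.*

*Proof.* The concave function $H=b_+-b_-$ has mean $\bar H=2+O(R^{-2})$ and maximum $H^*\le2\bar H\le4$. Since $b_-\le0\le b_+$, we get $|b_\pm|\le4$.

The decreasing rearrangement of $H$ on $[0,2R]$ is concave. It equals $H^*$ at $0$ and is at least $\bar H$ at $R$. Hence $H\ge H_1:=(H^*+\bar H)/2$ on an interval of length $R/2$. Over this interval, $K$ contains a parallelogram with vertical sides of length $H_1$ and other sides of slope $O(1/R)$. Testing with a sheared product of sines gives
$$\pi^2/4\le\lambda\le\pi^2/H_1^2+O(R^{-2}).$$
Therefore $H^*=2+O(R^{-2})$ and $\lambda=\pi^2/4+O(R^{-2})$. It follows that
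$$\int_Ku_x^2+\int_{-R}^R\Big[\int\big(u_y^2-(\pi/H^*)^2u^2\big)dy\Big]dx=O(R^{-2}), \tag{11}$$
where the bracket is nonnegative. Since $\int u(x,y)^2dy\le(R-|x|)\int_Ku_x^2$, Lemma 4 completes the proof of (10).

The functions $\psi_R(X)=\big(R\int u(RX,y)^2dy\big)^{1/2}$ have unit $L^2$ norm and are bounded in $H^1_0(-1,1)$. They are log-concave, because marginals of log-concave functions are log-concave. A subsequence converges uniformly to some $\psi$.

For $\zeta\in C^1_c(-1,1)$, apply (6) to $V=(0,\zeta(x/R)(y-b_-(x)))$. As $b_-$ is convex and bounded, $\partial_xV_2=O(1/R)$. By (4) and (11),
$$\int q_K(x,b_+(x))\,\zeta(x/R)H(x)\,dx=\int_K\zeta(x/R)(u_y^2+\lambda u^2)+O(R^{-2})\longrightarrow\frac{\pi^2}2\int\zeta\psi^2 .$$
Now $Rq_K$ is bounded and $H(R\,\cdot)\to2$ in $L^1$, so the weak limit is $\omega=\pi^2\psi^2/4$. The lower boundary is treated in the same way. ∎

#### 2.2.3. Proof of the second assertion of Theorem 1

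Consider a sequence of regular maximizers $K$ with $d(K)^2/A(K)\to\infty$. We first show that a subsequence consists of slices. After a similarity, $K$ has the area and the diameter of some $\Sigma_R$, with $R\to\infty$, and Lemma 6 applies by (8).

***Step 1: two long sides.*** If $\theta\in Z$, the faces of $K$ with normals $\pm e(\theta)$ are single points, joined by a diameter of direction $e(\theta)$. Since $|b_\pm|\le4$, the set $Z$ lies within $O(1/R)$ of $\{0,\pi\}$, and these points satisfy $|x|\ge R-1$ for large $R$.

Integrating $\sin\theta$ against $\sigma$ over $(0,\pi)\setminus Z$, we see that $q_K(x,b_+(x))-\mu$ has zero integral over a set containing almost all of $[-R+1,R-1]$. Hence
$$R\mu\to\bar\omega:=\tfrac12\int_{-1}^1\omega=\pi^2/8 .$$
By log-concavity, $\{\omega>\bar\omega\}$ is a nonempty interval $(X_1,X_2)$, and $\omega<\bar\omega$ outside its closure.

Suppose that, for infinitely many $R$, the function $b_+$ differs from its affine interpolant $\ell$ on $[RX_1,RX_2]$. In the variable $X=x/R$, the functions $(b_+-\ell)/\max(b_+-\ell)$ are concave, take values in $[0,1]$, and have mean at least $1/2$. A subsequence converges in $L^1(X_1,X_2)$ to a nonzero function $v\ge0$. Lemma 5(2) then gives $\int_{X_1}^{X_2} v(\omega-\bar\omega)\le0$, which is impossible.

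Thus $b_+$ is affine on a maximal interval $[RY_1,RY_2]\supset[RX_1,RX_2]$. The normal of this side is not in $Z$, so $q_K-\mu$ has zero mean on it. Every limit point of $(Y_1,Y_2)$ therefore satisfies $\int_{Y_1}^{Y_2}(\omega-\bar\omega)=0$, which forces $Y_1\to-1$ and $Y_2\to1$. The same argument applies to $b_-$.

***Step 2: the two ends.*** Outside these two sides, $\partial K$ lies in $\{|x|\ge R-o(R)\}$, where $q_K=o(\mu)$ uniformly by (10). Away from the two corresponding normals, $\sigma$ thus has density $(1+o(1))\mu$ with respect to $S_K$. By Lemma 5(1), $S_K$ is carried by $Z$ and these two normals.

The set $Z\cap(-\pi/4,\pi/4)$ is a closed interval. Indeed, on a gap we would have $w_K''+w_K=0$ with boundary values $2R$, and so $w_K>2R$ inside. Rotate $K$ so that this interval is $[-\theta_0,\theta_0]$.

On this interval, $S_K+S_K(\cdot+\pi)=2R\,d\theta$. By the invariance of $\sigma$, the densities of these two measures are $R+o(R)$, uniformly. Hence $\partial K$ consists of two segments and of the two arcs
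$$\theta\in[-\theta_0,\theta_0]\longmapsto\pm Re(\theta)+m(\theta),\qquad m'\parallel e^\perp,\qquad\|m'\|_\infty=o(R),$$
where $m=(m_1,m_2)$ is the midpoint of the diameter of direction $e(\theta)$.

The arcs have length $O(1)$, so $A(K)=2R^2\sin2\theta_0+O(1)$ and $R\theta_0\to1$. We dilate $K$ by a factor tending to $1$, still calling its diameter $2R$, so that $R\sin\theta_0=1$. We translate it so that $m(\theta_0)=-m(-\theta_0)=:(\kappa,\tau)$. Then $\|m\|_\infty=o(1)$. From now on $A(K)$ need not equal $A(\Sigma_R)$, but (8) still holds. Our goal is to prove $m=0$.

***Step 3: a map from the slice onto $K$.*** Set
$$\Sigma=\Sigma_R,\qquad L=R\cos\theta_0,\qquad\rho(y)=\sqrt{R^2-y^2},\qquad N^2=\int_{-\theta_0}^{\theta_0}\frac{m_2^2}{\cos^2\theta}\,d\theta.$$
Since $m_1'=-m_2'\tan\theta$, an integration by parts gives $2\kappa=\int m_2\cos^{-2}\theta\,d\theta$. Thus
$$\kappa=o(1/R),\qquad\kappa^2\le N^2/(2L). \tag{12}$$
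In the formula $2A(K)=\oint z\wedge dz$, the terms linear in $m$ cancel between opposite pieces of the boundary. What remains is
$$A(K)-A(\Sigma)=\int m\wedge m'\,d\theta=\int(m_2^2)'\tan\theta\,d\theta=\frac{2\tau^2}L-N^2. \tag{13}$$

The arcs $Re\pm m$ are graphs $x=\xi_\pm(y)$ over $|y|\le1\pm\tau$. Define
$$\alpha_\pm(y)=\xi_\pm((1\pm\tau)y)-\rho(y)\mp\kappa y,\qquad|y|\le1.$$
Both functions vanish at $y=1$ and $y=-1$. If $\theta$ is defined by $R\sin\theta\pm m_2(\theta)=(1\pm\tau)y$, then $\xi_\pm'((1\pm\tau)y)=-\tan\theta=\rho'(R\sin\theta)$. Therefore
$$|\alpha_\pm'(y)|\le\frac CR\big(|m_2(\theta)|+|\tau|\big)+|\kappa|.$$
Since $0<dy/d\theta\le2R$, we deduce from (12) that
$$\|\alpha_\pm'\|_\infty=o(1/R),\qquad\int_{-1}^1\alpha_\pm'^2\le\frac CR(N^2+\tau^2). \tag{14}$$

The vector $(2\rho+\alpha_++\alpha_-,\,2y)$ joins two points of $K$, so its length is at most $2R$. Hence $\alpha_++\alpha_-\le0$. Moreover, the four endpoints of the arcs span a quadrilateral of area $4L$, and the two remaining caps have areas $(1\pm\tau)\int(\rho-L+\alpha_\pm)$. Comparing with (13), we obtain
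$$\int|\alpha_++\alpha_-|=N^2-\frac{2\tau^2}L+\tau\int(\alpha_+-\alpha_-)\le C(N^2+\tau^2). \tag{15}$$

Let $\chi(x)=\max(-1,\min(1,x/L))$. On $\Sigma$ we define $V=W+W^\flat$, where $W(x,y)=y\chi(x)(\kappa,\tau)$, $W^\flat=0$ for $|x|\le L$, and
$$W^\flat(\pm(x,y))=\pm\Big(\frac{x-L}{\rho(y)-L}\,\alpha_\pm(y),\ 0\Big)\quad\text{for }x>L.$$
The thickness $\rho(y)-L$ is comparable to $(1-|y|)/R$, so
$$|DW^\flat|\le C\Big(|\alpha_\pm'|+\frac{R|\alpha_\pm|}{1-|y|}\Big).$$
Using $\alpha_\pm^2\le(1-|y|)\int\alpha_\pm'^2$ and (14), we get
$$\|DV\|_\infty=o(1),\qquad\int_\Sigma|DW^\flat|^2\le C(N^2+\tau^2). \tag{16}$$
Thus $I+V$ is bi-Lipschitz. By construction it maps $\partial\Sigma$ onto $\partial K$, hence $\Sigma$ onto $K$.

***Step 4: an upper bound for $\lambda_1(K)$.*** Let now $u=u_\Sigma$, $\lambda=\lambda_1(\Sigma)$ and $v=xu/R$. We use (3) on $\Sigma$ with
$$U=u+k\tau v,$$
where $k\ge1$ will be fixed independently of $R$. This choice moves mass towards the wider end of $K$. Below, $R$ is so large that $k|\tau|\le1$, and the constants $c,C>0$ do not depend on $k$.

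By (10), the $L^2$ norms of $u_x$ and $v_x$ are $O(1/R)$. On the caps $\{|x|>L\}$, the functions $u,v,\nabla u,\nabla v$ are $O(1/R)$. We estimate the four parts of $\mathcal N(U)$.

- The identity $Q(fu)=\int|\nabla f|^2u^2$ gives $Q(U)=k^2\tau^2/R^2$.

- Under $z\mapsto-z$, the function $u$ is even, while $v$ and $DW$ are odd. Hence $Q_W(u)=Q_W(v)=0$. Computing the cross term from (4),
$$Q_W(U)=-2k\tau^2\int_\Sigma\frac{x\chi(x)}R(u_y^2+\lambda u^2)+O\Big(\frac{k(\tau^2+\kappa^2)}R\Big).$$
The integral is at least $c$, because $x\chi(x)/R\ge x^2/R^2$, $\int u^2=1$ and $u^2\le C/R$.

- By (6), (10) and (15),
$$Q_{W^\flat}(u)=-\int q_\Sigma(\rho(y),y)(\alpha_++\alpha_-)\,dy\le\frac C{R^2}(N^2+\tau^2).$$
Replacing $u$ by $U$ changes this by at most $Ck|\tau|R^{-2}\int|DW^\flat|\le CkR^{-2}(N^2+\tau^2)$.

- On $\{|x|<L\}$ we have $\det DV=0$, $(\operatorname{div}V)^2\le C(\tau^2+\kappa^2/R^2)$, and
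$$|U^V|^2\le C(\tau^2+\kappa^2/R^2)|\nabla U|^2+C\kappa^2U_x^2.$$
On the caps we use (16). By (5) and (12), $|\mathcal R_V(U)|\le C(\tau^2+N^2/R^2)$.

Altogether, $\mathcal N(U)\le(C-ck+o(1))\tau^2+CkN^2/R^2$. We fix $k$ with $C-ck\le-3$. Since $\int U^2J\to1$, for large $R$ we have
$$\lambda_1(K)\le\lambda-\tau^2+C'N^2/R^2. \tag{17}$$

***Step 5: conclusion.*** Write $A(K)=(1+\eta)A(\Sigma)$, where $\eta\to0$ is given by (13).

If $\eta\le0$, let $K'$ be the image of $\Sigma$ under $(x,y)\mapsto(x,(1+\eta)y)$. Since $\int f_y^2\ge\frac{\pi^2}4\int f^2$ on $H^1_0(\Sigma)$, we have $\lambda_1(K')\ge\lambda-\pi^2\eta/2$.

If $\eta>0$, let $K'=RB\cap\{|y|\le1+2\eta\}$. Then $K'\subset(1+2\eta)\Sigma$, so $\lambda_1(K')\ge\lambda-4\lambda\eta$.

In both cases $d(K')\le2R$ and $A(K')\ge A(K)$. By (8) and (13),
$$\lambda_1(K)\ge\lambda+cN^2/R-C\tau^2/R^2.$$
For large $R$, this and (17) force $N=\tau=0$. Hence $m=0$ and $K=\Sigma$.

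It follows that there is $a_0>0$ such that all regular maximizers with $d=2$ and $A<a_0$ are slices. Let $\Lambda(a)$ be the eigenvalue of the slice of diameter $2$ and area $a$. The function $\Lambda$ is differentiable on $(0,\pi)$, because nearby slices are related by the smooth family of maps
$$(x,y)\mapsto\Big(x\sqrt{\tfrac{1-t^2y^2}{1-y^2}},\ ty\Big),$$
along which the area has nonzero derivative. We have $\gamma=\Lambda$ almost everywhere on $(0,a_0)$, hence everywhere by continuity. So every maximizer in this range is regular, and is therefore a slice.

Finally, comparison with the inscribed and circumscribed rectangles gives $\lambda_1(\Sigma_R)=\frac{\pi^2}4(1+R^{-2})+O(R^{-4})$. Also $A(\Sigma_R)=4R-\frac2{3R}+O(R^{-3})$. The expansion of $g$ follows from $d_0^2=4R^2/A(\Sigma_R)$ and $g(d_0)=A(\Sigma_R)\lambda_1(\Sigma_R)$. ∎

#### 2.2.4. Proof of the third assertion of Theorem 1

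For $\zeta=\bar\zeta+\sum_{k\ge1}(a_k\cos k\theta+b_k\sin k\theta)$, let $s_k=a_k^2+b_k^2$ and $\Omega_\zeta=\{re(\theta)\mid0\le r\le1+\zeta(\theta)\}$. The next lemma is proved in the appendix.

**Lemma 7.** *Let $c_k=1+jJ_k'(j)/J_k(j)$. As $\|\zeta\|_{W^{1,\infty}}\to0$,*
$$A(\Omega_\zeta)\lambda_1(\Omega_\zeta)=\pi j^2\Big(1+\sum_{k\ge2}c_ks_k\Big)+o(\|\zeta\|_{H^1}^2).$$

The Faber–Krahn inequality gives $c_k\ge0$. The Bessel recurrences give $c_k=k+1-jJ_{k+1}(j)/J_k(j)<k+1$ and the value of $c_3$. In particular,
$$c_3=\frac{4(j^2-4)}{8-j^2}>\frac83,\qquad c_k\le\frac{k^2-1}3\quad(k\ge4). \tag{18}$$

***Step 1: the tangent.*** Let $K$ be optimal for $\gamma(a)$, where $a=\pi(1-4t^2)$ and $t\to0^+$, with centroid at the origin. By the equality case of the isodiametric inequality, $K\to B$. By convexity, $K=\Omega_\zeta$ with $\|\zeta\|_{W^{1,\infty}}\to0$.

Put $\varepsilon=\|\zeta\|_{H^1}$. The area and centroid conditions give $\bar\zeta=O(t^2+\varepsilon^2)$ and $s_1=O(\varepsilon^4)$. Subtracting the formulas
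$$A(K)=\pi+\int\zeta+\tfrac12\int\zeta^2,\qquad P(K)=2\pi+\int\zeta+\tfrac12\int\zeta'^2+o(\varepsilon^2),$$
we obtain
$$4\pi t^2=\big(2\pi-P(K)\big)+\frac\pi2\sum_{k\ge2}(k^2-1)s_k+o(t^2+\varepsilon^2). \tag{19}$$
Since $P(K)\le\pi d(K)=2\pi$, this implies $\varepsilon=O(t)$. The function $\zeta+\zeta(\cdot+\pi)$ is nonpositive and has integral $O(t^2)$, so $s_2=O(t^4)$.

The set with support function $1+t\cos3\theta$ has diameter $2$, area $a$, and radial function $1+t\cos3\theta+O(t^2)$ in $C^1$. Comparing it with $K$ through Lemma 7 gives $\sum_{k\ge3}c_ks_k\ge c_3t^2+o(t^2)$. In view of (18) and (19), this forces
$$s_3=t^2+o(t^2),\qquad\sum_{k\ge4}k^2s_k=o(t^2),\qquad P(K)=2\pi+o(t^2).$$
Hence $a\gamma(a)=\pi j^2(1+c_3t^2)+o(t^2)$. Since $2/\sqrt a-2/\sqrt\pi\sim4t^2/\sqrt\pi$, the formula for $g'(2/\sqrt\pi)$ follows. After a rotation, we also have $\zeta/t\to\cos3\theta$ in $H^1$.

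***Step 2: the multiplier.*** Assume in addition that $K$ is regular. On $Z$, the function $1-h_K$ changes sign under $\theta\mapsto\theta+\pi$. So $\int(1-h_K)\,d\sigma=0$ by Lemma 5. With $r=1+\zeta$, this identity reads
$$(\mu-q_0)\big(P(K)-2A(K)\big)=\int(q_K-q_0)\Big(\sqrt{r^2+\zeta'^2}-r\Big)d\theta+\int(q_0-q_K)\,r\zeta\,d\theta. \tag{20}$$
Here $P(K)-2A(K)=8\pi t^2+o(t^2)$. The first integral is $o(t^2)$, because $q_K\to q_0$ boundedly in measure (Lemma 4) and $\zeta'^2/t^2$ converges in $L^1$.

By (6), the second integral equals $F'(1)$, where $F(s)=(\lambda_1+q_0A)(\Omega_{s\zeta})$. For fixed $s$ we have $A(\Omega_{s\zeta})=\pi+O(t^2)$, so Lemma 7 gives
$$F(s)=2j^2+j^2c_3s^2t^2+o(t^2).$$
To differentiate this expansion, apply (3) and (5) on $K$, with $U=u_K$ and $V(z)=(s-1)\frac\zeta{1+\zeta}z$. As $u_K$ and $\nabla u_K$ are uniformly bounded, we get
$$F(s)\le F(1)+(s-1)F'(1)+C(s-1)^2t^2\qquad(0\le s\le2).$$
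Divide by $t^2$, let $t\to0$, and then let $s\to1$ from either side. This gives $F'(1)/t^2\to2j^2c_3$.

By (20), $\mu\to q_0(1+c_3/4)>\frac32q_0$. Hence $-\gamma'\ge\frac32q_0$ almost everywhere on some interval $(a_*,\pi)$. Since $\gamma$ is decreasing,
$$\gamma(a)-\gamma(a')\ge\tfrac32q_0(a'-a)\qquad(a_*<a\le a'\le\pi). \tag{21}$$

***Step 3: constant width.*** Let $K$ be any optimal set for $\gamma(a)$, with $a\to\pi$. Like every set of diameter $2$, it is contained in a set $K'$ of constant width $2$. The sets $K_s=(1-s)K+sK'$ converge to $B$, uniformly in $s\in[0,1]$. By Proposition 3(2), homogeneity and Lemma 4(2), the right derivatives satisfy
$$-\frac d{ds}\lambda_1(K_s)=\int(h_{K'}-h_K)\,dM_{K_s}\le(q_0+o(1))\frac d{ds}A(K_s).$$
Integrating and using (21), we find
$$\tfrac32q_0\big(A(K')-a\big)\le\lambda_1(K)-\lambda_1(K')\le(q_0+o(1))\big(A(K')-a\big).$$
For $a$ close to $\pi$, this forces $A(K')=a$, that is, $K=K'$. The proof of Theorem 1 is complete. ∎

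### 2.3. The diagram $\mathcal D_1$

Let $\Phi(p)$ be the right-hand side in Theorem 2. Replace each arc of the Reuleaux triangle of width $1$ by an inscribed broken line with the same endpoints, whose sides subtend angles $2\alpha_i$. The resulting set has diameter $1$, perimeter $2\sum\sin\alpha_i$ and area $\frac12\sum\sin2\alpha_i-\frac{\sqrt3}2$. Choosing the angles as in (2), or keeping the arc when $s=\pi/3$, gives $\phi\le\Phi$.

On each of its smooth pieces, $G'=\cos\alpha+\cos\beta\in[1+\frac{\sqrt3}2,2]$. Increasing or decreasing the entries of an optimal triple shows that the difference quotients of $\Phi$ lie in the same interval. Therefore
$$\Psi(p):=\Phi(p)-2p+\tfrac{3\pi+\sqrt3}2$$
is nonincreasing and $0.134$-Lipschitz, and $\Psi\le\Psi(3)<0.012$.

We need two lemmas. The broken lines in the first one appear in Favard's work [6]. The second is a form of the Blaschke–Lebesgue theorem in normed planes, and its proof follows the hexagon argument of Chakerian [2].

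**Lemma 8.** *If finitely many $\alpha_i>0$ have sum $\pi/6$, then $\frac12\sum\sin2\alpha_i\ge G(2\sum\sin\alpha_i)$.*

*Proof.* Let $f(t)=\#\{i\mid\alpha_i>t\}$. Define $f^*$ likewise for the family $(\alpha,\dots,\alpha,\beta)$ of (2) with $s=2\sum\sin\alpha_i$. On $(0,\pi/6)$, the difference $f-f^*$ is orthogonal to $1$ and $\cos t$.

The function $f$ is nonincreasing and integer valued, and $f^*\in\{n,n+1\}$ on $[0,\alpha)$. So there is $t_1\in[0,\alpha]$ such that $f-f^*\le0$ on $(t_1,\alpha)$ and $f-f^*\ge0$ outside $[t_1,\alpha]$. Thus
$$\int(f-f^*)\cos2t\,dt=2\int(f-f^*)(\cos t-\cos t_1)(\cos t-\cos\alpha)\,dt\ge0,$$
which is the claim. ∎

**Lemma 9.** *Let $K\in\mathcal K$ and $D=K+(-K)$. There are $v_1,v_2,v_3\in D$ with zero sum such that $A(K)\ge\frac12A(D)-|v_1\wedge v_2|$.*

*Proof.* By approximation, assume that $\partial K$ is smooth with positive curvature. Each $v_1\in\partial D$ extends uniquely and continuously to a counterclockwise triple $v_1,v_2,v_3\in\partial D$ with zero sum. Scale the outer normals $n_i$ of $D$ at $v_i$ so that $\sum n_i=0$ and $n_1\wedge n_2=1$.

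The quantity $\sum(h_K(n_i)-h_K(-n_i))$ changes sign when $v_1$ is replaced by $-v_1$, so it vanishes for some $v_1$. After translating $K$, we then have $h_K(\pm n_i)=l_i/2$, where $l_i=v_i\cdot n_i$. Both $K$ and $-K$ lie in the hexagon $\{|z\cdot n_i|\le l_i/2,\ i=1,2,3\}$. Their mixed area, which equals $\frac12A(D)-A(K)$, is thus at most the area of this hexagon, namely
$$l_1l_2-\tfrac14(l_1+l_2-l_3)^2=l_1l_2-\tfrac14(v_1\cdot n_2+v_2\cdot n_1)^2\le l_1l_2-(v_1\cdot n_2)(v_2\cdot n_1)=v_1\wedge v_2.\qquad∎$$

*Proof of Theorem 2.* For a centrally symmetric convex set $D\subset B$ with support function $w$, let $p(D)=P(D)/2$ and
$$E(D)=\tfrac12A(D)-P(D)+\tfrac{3\pi}2=\int_0^\pi\Big((1-w)^2+\tfrac12(1-w^2-w'^2)\Big)d\theta .$$
Both terms of the integrand are nonnegative, since $w^2+w'^2$ is the squared norm of a point of $D$.

Let $d(K)=1$ and $p=P(K)>3$; the case $p=3$ follows by continuity. Take $D$ and $v_i$ from Lemma 9, and set $\varepsilon=1-\min|v_i|$. A triangle with sides $a,b,c$ has area at most $\frac{\sqrt3}4(abc)^{2/3}$, so $|v_1\wedge v_2|\le\frac{\sqrt3}2-\frac\varepsilon{\sqrt3}$. Hence
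$$A(K)-\Phi(p)\ge\mathcal E(D)+\frac\varepsilon{\sqrt3},\qquad\text{where }\ \mathcal E(D):=E(D)-\Psi(p(D)).$$
It suffices to prove $\mathcal E(D)\ge-\varepsilon/2$. This is clear if $\varepsilon\ge0.025$, because $E\ge0$ and $\Psi<0.012$. Otherwise we modify $D$ three times.

***Adding six points.*** Let $\tilde w$ be the support function of the hexagon with vertices $\pm v_i/|v_i|$, and replace $w$ by $\max(w,\tilde w)$. Neither term in the integrand of $E$ increases. As $w\ge(1-\varepsilon)\tilde w$ and $\int_0^\pi\tilde w\le3$, the number $p(D)$ increases by at most $3\varepsilon$. So $\mathcal E$ increases by at most $0.402\,\varepsilon$.

***Moving the vertices to the circle.*** By approximation, we may now assume that $D$ is a polygon. Consider the symmetric convex polygons in $B$ that contain the six points, have the same area as $D$, and have no more vertices. Replace $D$ by one of largest perimeter among them. This does not increase $\mathcal E=\frac12A(D)-\frac{\sqrt3}2-\Phi(p(D))$.

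All vertices of the new polygon lie on $\partial B$. Otherwise, we could move a vertex interior to $B$ parallel to the chord joining its neighbors, and move the opposite vertex symmetrically. This preserves the area, while the perimeter is a strictly convex function of the displacement, contradicting maximality.

***Adjusting the angles.*** Let $2\alpha_i$ be the central angles of the sides in one half of $D$. Then
$$E=2\sum\int_0^{\alpha_i}(1-\cos t)^2dt,\qquad\pi-p(D)=2\sum\int_0^{\alpha_i}(1-\cos t)\,dt.$$
The angles $2\alpha_i$ fall into three groups, whose sums $\theta_1,\theta_2,\theta_3$ are the angles of the triangle with sides $v_i$. Its side lengths lie in $[1-\varepsilon,1]$, so
$$\frac{1-\varepsilon}2\le\sin\frac{\theta_k}2\le\frac1{2(1-\varepsilon)}.$$
It follows that $|\theta_k-\pi/3|\le1.2\,\varepsilon$ and $1-\cos(\theta_k/2)\le0.142$. The three deviations have zero sum, so $\sum|\theta_k-\pi/3|\le2.4\,\varepsilon$.

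Multiply the angles of the $k$-th group by $\pi/(3\theta_k)$. This changes $\mathcal E$ by at most
$$2.4\,\varepsilon\,(0.142^2+0.134\cdot0.142)<0.095\,\varepsilon.$$
For the resulting polygon, Lemma 8 gives $\mathcal E\ge0$. The initial value of $\mathcal E$ was therefore at least $-0.497\,\varepsilon$, and $\phi=\Phi$.

Finally, on $[1,4\sin\frac\pi{12}]$ we have $G(s)=\frac{2+\sqrt3}4s^2-\frac12$ and $G'\le2\cos\frac\pi{12}$, whereas $G'\ge2\cos\frac\pi{12}$ beyond this interval. So $G$ lies above its tangent at each point of the interval. The choice $s_i=p/3$ is thus optimal for $p\le12\sin\frac\pi{12}$. ∎

## 3. Conclusion

The upper boundary of $\mathcal D_3$ has at least two regimes. Far from the disk, the maximizers are slices and are centrally symmetric. Close to the disk they are not centrally symmetric, since disks are the only centrally symmetric sets of constant width. The intermediate diameters, the jump of the optimal shapes observed in [7], and the sets on the lower boundary of $\mathcal D_3$ are not determined here.

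## Appendix: Proof of Lemma 7

We apply (3) on $B$ with $V(z)=\zeta(\theta)z$. Put $u=u_B$, $\delta=\|\zeta\|_{W^{1,\infty}}$, $\varepsilon=\|\zeta\|_{H^1}$ and $\ell=\lambda_1(\Omega_\zeta)-j^2$. Then $\|DV\|_\infty=O(\delta)$, $\|DV\|_2=O(\varepsilon)$ and $\ell=O(\delta)$.

The quadratic form $\widetilde{\mathcal N}(U)=\mathcal N(U)-\ell\int U^2J$ is nonnegative and vanishes at a positive function. Hence the minimum of $\widetilde{\mathcal N}(u+v)$, over $v\in H^1_0(B)$ with $\int uv=0$, is zero.

On this subspace $Q$ is coercive. As $u$ and $\nabla u$ are bounded, the associated bilinear forms satisfy
$$\widetilde{\mathcal N}(v)=(1+O(\delta))Q(v),\qquad\widetilde{\mathcal N}(u,v)=Q_V(u,v)+O(\delta\varepsilon\|v\|_{H^1}),\qquad Q_V(u,v)=O(\varepsilon\|v\|_{H^1}).$$
Minimizing in $v$ gives
$$\ell\int u^2J=\mathcal N(u)+\min_v\big(2Q_V(u,v)+Q(v)\big)+O(\delta\varepsilon^2).$$
The minimum is a quadratic form in $\zeta$, continuous on $H^1$. The quantities $\mathcal N(u)$ and $\int u^2J$ have second order Taylor expansions in $\zeta$, with terms continuous on $H^1$ and remainder $O(\delta\varepsilon^2)$. The same is therefore true of $\ell$ and of $A(\Omega_\zeta)\lambda_1(\Omega_\zeta)$.

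For small multiples of a fixed trigonometric polynomial, the formula of Lemma 7 is Rayleigh's classical expansion for nearly circular membranes; see [14]. This identifies the linear and quadratic terms on a dense subspace of $H^1$. Since $c_k=O(k)$, the identification extends to all of $H^1$. ∎
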